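# Minimax rates, up to logarithms, for the fundamental frequency under linear process errors with sharp-edged innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nandi and Kundu proposed an estimator of the fundamental frequency that is meant to improve on least squares by a constant factor, at the rate $n^{-3/2}$, when the error is a linear process. We determine how far the rate itself can be improved for a class of such errors. The innovations are bounded, and their density behaves like $x^{\alpha-1}$, $0<\alpha<2$, at the sharper end of its support and is regular inside. The unknown causal filter and its inverse have coefficients bounded by $Lk^{-s-1/2}$, $s>1/2$. Over compact parameter sets the minimax rate is then, up to logarithmic factors,
$$n^{-1-\min\{s,\ (2s+1)/(2\alpha s+2)\}}.$$
Given $\alpha$ and $s$, it is attained by an algorithm based on one linear program and a fixed number of Newton-Raphson steps. If the filter is known, the rate is $n^{-1-\min\{s,1/\alpha\}}$, again up to logarithms. Thus least squares is always beaten by a power of $n$, and ignorance of the filter costs a power of $n$ exactly when $s>(2\alpha)^{-1/2}$.

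*Keywords:* Fundamental frequency model; linear process; nonregular estimation; minimax lower bound; restricted isometry.

## 1. Introduction

We study the estimation of $\lambda$ in the fundamental frequency model
$$y(t)=\mu_t(\lambda,\theta)+e(t),\qquad \mu_t(\lambda,\theta)=\sum_{j=1}^p[A_j\cos(j\lambda t)+B_j\sin(j\lambda t)],\qquad t=1,\dots,n.\tag{1}$$
The order $p$ is known, while $\lambda\in(0,\pi/p)$ and $\theta=(A_1,B_1,\dots,A_p,B_p)$ are not. The errors satisfy the following condition.

**Assumption 1.** $e(t)=\sum_{k\ge0}a(k)\epsilon(t-k)$, where $\sum_k|a(k)|<\infty$ and the $\epsilon(t)$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

Under this assumption the least squares estimator (LSE) of $\lambda$ has the rate $n^{-3/2}$; see Quinn and Thomson [13] and Nandi and Kundu [10]. Nandi and Kundu [11], following Kundu et al. [7], asked whether the LSE can be beaten. They stated that a Newton-Raphson iteration with step factor $1/4$ has the same rate and a quarter of the asymptotic variance.

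We do not use that statement, and its constant cannot hold in general. For i.i.d. Gaussian errors the LSE is efficient, so by Le Cam's theorem it can be improved only on a null set of parameters. The question remains a good one, because Assumption 1 allows errors that are far from Gaussian. Work on sinusoids in non-Gaussian noise, such as Li and Song [8] and Naik and Kundu [9], improves the constant and keeps the rate $n^{-3/2}$.

We show that a power of $n$ can be gained when the innovation density has a sharp edge, as the uniform and truncated normal densities do. For invertible filters with polynomially decaying coefficients we find the best possible power.

Fast rates are familiar in models with finitely many parameters. An edge of order $\alpha<2$ gives the rate $n^{-1/\alpha}$ for location, regression and autoregression parameters; see Ibragimov and Has'minskii [3], Smith [15] and Feigin and Resnick [2]. This suggests the rate $n^{-1-1/\alpha}$ for a frequency. One might expect an unknown filter to be harmless, since it has no effect on the mean of the data. Our main lower bound shows that it is not. Small uncertainties in many filter coefficients hide the edge, although each coefficient alone would be easy to estimate.

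The closest results we know concern boundary regression with independent errors. Jirak, Meister and Reiß [4] treat estimation of a boundary curve at the rate $n^{-s/(\alpha s+1)}$, and Yi and Neykov [16] study linear regression of growing dimension with uniform noise. For $\alpha=1$, integrals of a boundary curve are estimated at the rate $n^{-(2s+1)/(2s+2)}$; see Korostelev and Tsybakov [5] and Reiß and Selk [14]. This exponent reappears here. Those lower bounds perturb the curve on disjoint intervals, whereas a filter coefficient acts on every observation at once. We therefore use a different argument, based on the restricted isometry theorem of Krahmer, Mendelson and Rauhut [6].

Several other devices are borrowed. The linear program is that of [2, 15], and the bias correction from observations near the edge is in the spirit of [14]. Splitting off a smooth part of a law in order to integrate by parts follows Bally and Caramellino [1]. The local expansion of the transfer function is related to the method of Pintelon et al. [12].

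Section 2 describes the errors and the parameter space. Section 3 gives the theorems and the algorithm, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. The Errors and the Unknown Parameters

**Assumption 2.** The innovations have a fixed density
$$f(x)=(x-x_-)^{\alpha-1}(x_+-x)^{\alpha'-1}h(x),\qquad x_-<x<x_+,$$
where $0<\alpha<2$, $\alpha'\ge\alpha$, and $h$ is positive and Lipschitz on the bounded interval $[x_-,x_+]$.

If the sharper edge is on the right, change the sign of the data.

**Assumption 3.** For some $s>1/2$ and $L>0$, the filter belongs to the class $\mathcal A(s,L)$ defined by
$$a(0)=1,\qquad |a(k)|,\ |b(k)|\le Lk^{-s-1/2}\quad(k\ge1),$$
where $\sum_{k\ge0}b(k)z^k=1/\sum_{k\ge0}a(k)z^k$.

The restriction $s>1/2$ is what makes these bounds summable, as Assumption 1 requires. The parameter $(\lambda,\theta)$ ranges over $\Theta=[\lambda_1,\lambda_2]\times\Theta_0$. Here $0<\lambda_1<\lambda_2<\pi/p$, and $\Theta_0$ is a nonempty compact set on which $A_1^2+B_1^2>0$. Throughout, we write
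$$\ell=\log n,\qquad m=\lceil n^{1/(1+\alpha s)}\rceil,\qquad \delta=m^{-s},\qquad\text{so that}\quad n\delta^\alpha\asymp m.\tag{2}$$

The informal meaning of (2) is as follows. Changing $m$ filter coefficients by $m^{-s-1/2}$ each moves the residuals by about $\delta$. About $n\delta^\alpha\asymp m$ innovations lie within $\delta$ of the edge, so the filter has enough freedom to move each of them separately. A shift in the mean can then be found only to within $\delta/\sqrt m$. There is also a second obstacle. Coefficients at lags of order $n$ can turn unobserved past innovations into a sinusoid of amplitude $n^{-s}$. Dividing the larger of these two errors by $n$ gives the rate for $\lambda$.

## 3. Main Results and the Algorithm

**Theorem 3.1.** *Let Assumptions 1–3 hold, and put*
$$r_n=n^{-1-\min\{s,\ (2s+1)/(2\alpha s+2)\}}.$$
*There is a constant $K$ with the following properties.*

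*(a) The estimator $\hat\lambda$ defined below satisfies*
$$\sup_{\Theta\times\mathcal A(s,L)}P\big(|\hat\lambda-\lambda|>r_n\ell^{K}\big)\longrightarrow0.$$
*It uses $p,\Theta,\alpha$ and $s$, and nothing else about $f$, $a$ or $L$.*

*(b) Every sequence of estimators $T_n$, even one that uses $f$ and $\theta$, satisfies*
$$\liminf_{n\to\infty}\ \sup_{\Theta\times\mathcal A(s,L)}P\big(|T_n-\lambda|>r_n\ell^{-K}\big)\ge\tfrac12.$$

Both terms in the minimum exceed $1/2$, so $r_n$ is smaller than $n^{-3/2}$ by a power of $n$. The two terms are equal at $s=(2\alpha)^{-1/2}$. The next theorem explains this threshold.

**Theorem 3.2.** *Let Assumptions 1–3 hold, and allow estimators to use the true filter. Then the bound in Theorem 3.1(a) holds for a suitable estimator, and the bound in Theorem 3.1(b) holds for all estimators, with $r_n$ replaced by $n^{-1-\min\{s,1/\alpha\}}$.*

Since $(2s+1)/(2\alpha s+2)<1/\alpha$, the exponents in the two theorems agree if and only if $s\le(2\alpha)^{-1/2}$. Some control of the decay of the filter is needed for any uniform improvement in rate.

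**Theorem 3.3.** *Let Assumptions 1 and 2 hold. For every $L>0$ there is $c>0$ such that every sequence of estimators satisfies*
$$\liminf_{n\to\infty}\ \sup P\big(|T_n-\lambda|>cn^{-3/2}\big)\ge\tfrac14,$$
*where the supremum is over $\Theta$ and all filters with $a(0)=1$ and $\sum_{k\ge1}|a(k)|\le L$.*

We now define $\hat\lambda$. Put
$$q=\lceil4s\rceil+8,\qquad\Delta=\delta\,\ell^{9+24/\alpha},\qquad I_1=\{t:m<t\le n/2\},\qquad I_2=\{t:2n/3<t\le n\}.$$
Let $w_t(\omega)$ be the vector with entries $1$, $(t/n)^\nu\cos(j\omega t)$ and $(t/n)^\nu\sin(j\omega t)$, for $0\le\nu<q$ and $1\le j\le p$. For $W\in C_c^\infty(\mathbb R)$ and a sequence $x$, write
$$\langle x,W\rangle_\omega=\frac1n\sum_{t\in\mathbb Z}x(t)W(t/n)e^{-i\omega t},\qquad\check W(\kappa)=\int W(u)e^{i\kappa u}\,du.$$
Let $\varphi_1,\dots,\varphi_{q+2}$ be translates of one real smooth function of integral one, with disjoint compact supports in $(2/3,1)$. For $\nu=0,1$, fix $\Psi_\nu\in C_c^\infty(-2,2)$ with $\Psi_\nu(x)=x^\nu$ on $[-1,1]$, and set
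$$\psi_\nu(x)=\frac1{\Gamma(\alpha)\Gamma(2-\alpha)}\int_0^\infty\Psi_\nu''(x+u)\,u^{1-\alpha}\,du.$$

**Algorithm.**

1. Compute the LSE $\tilde\lambda$ over $\Theta$ from the observations with $t\le n/2$, restricting the frequency to a grid of mesh $n^{-2}$.

2. Put $r_t(\beta,\gamma)=y(t)+\sum_{k=1}^m\beta_ky(t-k)+\gamma^Tw_t(\tilde\lambda)$. Minimize $\sum_{t\in I_1}r_t(\beta,\gamma)$ subject to $r_t(\beta,\gamma)\ge0$ on $I_1$ and $\max_k|\beta_k|\le n$. For $t\in I_2$, let $\hat r_t$ be the residual at the minimizer.

3. For $t\in I_2$, compute
$$\hat\xi(t)=\hat r_t-\frac{\Delta^{1-\alpha}}{\hat c}\,\psi_1(\hat r_t/\Delta),\qquad\text{where}\quad\hat c=\frac1{|I_2|\Delta^\alpha}\sum_{t\in I_2}\psi_0(\hat r_t/\Delta).$$

4. For $k=0,1$, find the complex linear combination $W_k$ of $\varphi_1,\dots,\varphi_{q+2}$ for which
$$\int W_k(u)\,du=1-k,\qquad\int uW_k(u)\,du=k,\qquad\langle\hat\xi,W_k^{(\nu)}\rangle_{\tilde\lambda}=0\quad(0\le\nu<q).$$

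5. Put $G=\langle y,W_0\rangle_{\tilde\lambda}\check W_1-\langle y,W_1\rangle_{\tilde\lambda}\check W_0$. From $\kappa_0=0$, iterate $\kappa_{k+1}=\kappa_k-G(\kappa_k)/G'(\kappa_k)$. Return $\hat\lambda=\tilde\lambda+\operatorname{Re}\kappa_q/n$.

Ties are broken measurably, and $\hat\lambda=\tilde\lambda$ if a step is undefined. Steps 2 and 3 recover the innovations up to a constant and a nearly unbiased error. Step 4 chooses data windows in which the noise cancels.

## 4. Examples

Table 1 gives the exponent $E$ of the minimax rate $n^{-E}$. The LSE has $E=1.5$ in every case.

**Table 1.** Exponents for an unknown filter, with those for a known filter in brackets.

| Innovations | $\alpha$ | $s=0.6$ | $s=1$ | $s=2$ | $s=4$ |
|---|---|---|---|---|---|
| Arcsine | 1/2 | 1.6 (1.6) | 2 (2) | 2.25 (3) | 2.5 (3) |
| Uniform, truncated normal | 1 | 1.6 (1.6) | 1.75 (2) | 1.833 (2) | 1.9 (2) |
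| Semicircle | 3/2 | 1.579 (1.6) | 1.6 (1.667) | 1.625 (1.667) | 1.643 (1.667) |

A causal invertible ARMA filter lies in $\mathcal A(s,L)$ for every $s$ and a suitable $L$. Running the algorithm with a large $s$ therefore gives the rate $n^{-1-1/\alpha+\varepsilon}$, for any prescribed $\varepsilon>0$, without knowledge of the ARMA orders. The simulations in [11] use $e(t)=\epsilon(t)+0.5\epsilon(t-1)$ with normal innovations. If these are truncated symmetrically at any fixed level, the rate $n^{-2+\varepsilon}$ becomes attainable.

## 5. Concluding Remarks

Under Assumptions 1–3 we have found the exact power of $n$ by which least squares can be improved, both with and without knowledge of the filter. The lower bound in Lemma 4 applies to every additive signal, so it can be used in other regression models with linear process errors.

We have not determined the logarithmic factors, and we have not treated adaptation to $\alpha$ and $s$. The tuning constants were chosen to keep the proofs short, and no claim is made about small samples.

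## Appendix

### A.1. Preliminaries

The letters $c,C$ denote positive constants that may depend on $f,s,L,p$ and $\Theta$, and $n$ is large. We write $x\lesssim x'$ for $x\le\ell^Cx'$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The total variation distance between the laws of two random vectors is denoted by $\mathrm{TV}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. Such statements, and all $O_p$ terms, are uniform over $\Theta\times\mathcal A(s,L)$. By Hoeffding's inequality, a linear form in the innovations whose coefficients have Euclidean norm $O(x)$ has modulus at most $\ell x$ w.o.p. This holds simultaneously for polynomially many forms.

We use the following case of [6, Theorem 4.1]. Let $\Phi$ consist of $k$ prescribed rows of the $n'\times n'$ circulant matrix generated by i.i.d. subgaussian variables with mean zero and variance one. Suppose that $k\ge Cr\max\{\log^2r\log^2n',\log(1/\eta)\}$, where $C$ depends only on the subgaussian constant. Then, with probability at least $1-\eta$, we have $\big||\Phi v|^2-k|v|^2\big|\le k|v|^2/4$ for all $v$ with at most $r$ nonzero entries.

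After reversing one index, a Hankel matrix embeds in a circulant one. Taking $\eta=e^{-\ell^2}$ gives the next lemma.

**Lemma 1.** *Let $I,I'$ be intervals of at most $n$ integers. W.o.p., every $v\in\mathbb R^{I'}$ with at most $|I|/\ell^6$ nonzero entries satisfies*
$$\tfrac34\sigma^2|I||v|^2\le\sum_{t\in I}\Big(\sum_{k\in I'}v_k\epsilon(t+k)\Big)^2\le\tfrac54\sigma^2|I||v|^2.$$

Put $N=\lfloor m/\ell^6\rfloor$. For $x\in\mathbb R^n$ let $\|x\|_*=\max_{|J|\le N}|x_J|$, where a subscript $J$ selects rows. Shifting the entries of $x$, with zero padding, does not increase this norm. Splitting $x$ into blocks gives
$$|x|^2\le C\ell^6(n/m)\|x\|_*^2.\tag{3}$$
Define
$$X=(\epsilon(t-k))_{1\le t\le n,\,1\le k\le m},\qquad H=\max_{|J|\le N}\big\|X_JX_J^T/(\sigma^2m)-\mathrm{Id}\big\|.$$
Lemma 1 with $I=\{-m,\dots,-1\}$ shows that $H\le1/4$ w.o.p. Whenever $H\le1/2$,
$$\|Xv\|_*\le C\sqrt m\,|v|\quad\text{for all }v,\qquad\|X\|^2\le C\ell^6n.\tag{4}$$

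Next, let $(\lambda,\theta)\in\Theta$, let $\omega\in[\lambda_1,\lambda_2]$ satisfy $\omega\le\lambda+\lambda_1/2$, and let $x$ be a constant with $|x|\le n$. For a fixed $W\in C_c^\infty$, Poisson summation gives
$$\langle x+\mu(\lambda,\theta),W\rangle_\omega=z\check W(n(\lambda-\omega))+O(n^{-D}),\qquad z=(A_1-iB_1)/2,\tag{5}$$
for every $D$. Indeed, the frequencies $j\lambda-\omega$ with $|j|\le p$ and $j\ne1$ stay away from $2\pi\mathbb Z$.

**Lemma 2.** *(a) Take two signals with parameters in $\Theta$ and frequencies $\lambda,\lambda'$, and add to each a constant of modulus at most $n$. If their root mean square difference on $\{1\le t\le n/2\}$ or on $I_2$ is $d$, then $\min\{1,n|\lambda'-\lambda|\}\le Cd+O(n^{-D})$ for every $D$.*

*(b) W.o.p., $|\tilde\lambda-\lambda|\le n^{-5/4}$.*

*Proof.* (a) We may suppose that $\kappa=n(\lambda'-\lambda)\ge0$. Take a smooth $\varphi$ of integral one supported in $(0,1/2)$ or in $(2/3,1)$, as appropriate, and put $W=(\varphi'+i\kappa\varphi)/(1+\kappa)$. Then $\check W(\kappa)=0$ and $|\check W(0)|=\kappa/(1+\kappa)$. Apply (5) to both signals with $\omega=\lambda$, and use the Cauchy-Schwarz inequality.

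(b) Let $\tilde\mu$ be the fitted signal on $\{t\le n/2\}$. Comparison with the grid point nearest to the truth gives $|\tilde\mu-\mu|^2\le2e^T(\tilde\mu-\mu)+C$. By Hoeffding's inequality on an $n^{-2}$-net of $\Theta$, the right side is at most $2\ell|\tilde\mu-\mu|+C$ w.o.p. Hence $|\tilde\mu-\mu|\le C\ell$, and (a) applies. ∎

### A.2. Lower bounds

The norm $\|x\|_s=\sup_{k\ge1}k^{s+1/2}|x(k)|$, on sequences indexed by $k\ge1$, satisfies $\|x*x'\|_s\le C\|x\|_s\|x'\|_s$ when $s>1/2$. By the Neumann series there is $\varepsilon_0>0$ such that
$$a(0)=1,\quad|a(k)|\le\varepsilon_0k^{-s-1/2}\ \ (k\ge1)\quad\Longrightarrow\quad a\in\mathcal A(s,L).\tag{6}$$

We split the innovation law into two parts. Let $d(x)$ be the distance from $x$ to $\{x_-,x_+\}$. For $0<\tau\le1$, define a number $\pi_\tau$ and a density $f_\tau$ by
$$(1-\pi_\tau)f_\tau=f\exp(-\tau^2/d^2).$$
Each innovation can be generated by declaring it *regular* with probability $1-\pi_\tau$ and then drawing it from $f_\tau$. Otherwise it is drawn from the remaining part of $f$.

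The density $f_\tau$ is absolutely continuous on $\mathbb R$. Its score $\chi=f_\tau'/f_\tau$ satisfies $|\chi|\le C/d+2\tau^2/d^3$. Since $f\le Cd^{\alpha-1}$ and $\alpha<2$, we obtain, for independent copies $\chi_t$ of the score under $f_\tau$,
$$\pi_\tau\le C\tau^\alpha,\qquad E\chi_t^2\le C\tau^{\alpha-2},\qquad E\max_{t\le n}\chi_t^2\le C\ell^6\tau^{-2}.\tag{7}$$
For the last bound, note that $|\chi|\le C\ell^3/\tau$ where $d\ge\tau/\ell$. The remaining region contributes at most $Cn\tau^{-2}e^{-\ell^2/2}$.

**Lemma 3.** *Let $Y$ have finitely many independent coordinates, with compactly supported absolutely continuous densities and square integrable scores $\chi_i$. Let $\mathbf e=\mathbf e(Y)\in\mathbb R^n$ be a smooth function of $Y$. Let $V$ be a Lipschitz vector field along which the derivative of $\mathbf e$ is $\zeta(Y)u$, where $0\le\zeta\le1$ and $u$ is a fixed vector. Then, for $x>0$,*
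$$\mathrm{TV}(\mathbf e,\mathbf e+xu)\le E(1-\zeta)+x\Big(2E\sum_i\chi_i^2V_i^2+2E\sum_{i,j}|\partial_iV_j\,\partial_jV_i|\Big)^{1/2}.$$

*Proof.* Put $D_i=\partial_iV_i+\chi_iV_i$. For smooth $F$ with $0\le F\le1$, integration by parts gives
$$\frac{d}{dx}E[\zeta F(\mathbf e+xu)]=E\big[V\cdot\nabla_Y\{F(\mathbf e+xu)\}\big]=-E\Big[F(\mathbf e+xu)\sum_iD_i\Big].$$
So the distance is at most $E(1-\zeta)+xE|\sum_iD_i|$.

For $i\ne j$, two integrations by parts give $ED_iD_j=E[\partial_iV_j\,\partial_jV_i]$. This holds first for smooth $V$, and then for Lipschitz $V$ by mollification. Also $D_i^2\le2\chi_i^2V_i^2+2(\partial_iV_i)^2$. The Cauchy-Schwarz inequality completes the proof. ∎

From now on $\mathbf e=(e(1),\dots,e(n))^T$. The next lemma is the main step.

**Lemma 4.** *There is a distribution on $\mathcal A(s,L)$, depending on $n$, with the following property. If the filter is drawn from it independently of the innovations, then, uniformly in $u\in\mathbb R^n$,*
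$$\mathrm{TV}(\mathbf e,\mathbf e+u)\le\ell^Cm^{s+1/2}\max_t|u_t|+o(1).$$

*Proof.* Put $a(0)=1$ and $a(k)=0$ for $k>m$. Let $a(1),\dots,a(m)$ be $\varepsilon_0m^{-s-1/2}$ times independent variables with density proportional to $\exp\{-(1-|x|)^{-2}\}$ on $(-1,1)$. By (6) the filter lies in $\mathcal A(s,L)$. By (7), applied to the uniform law, the largest squared score of these $m$ coordinates has expectation at most $C\ell^6m^{2s+1}$.

Split the innovations with $\tau=\delta\ell^{-7/\alpha}$, and let $S$ be the set of $t\in\{1,\dots,n\}$ at which $\epsilon(t)$ is not regular. By (2) and (7), $E|S|\le Cm/\ell^7$. Hence $|S|\le N$ with probability tending to one.

Condition on such an $S$, on the innovations at times in $S$, and on those at times $t\le0$. The remaining variables $Y$ are $a(1),\dots,a(m)$ and the regular innovations. We apply Lemma 3 in a direction $u$ with $\max_t|u_t|\le1$; the general case follows by the choice of $x$.

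*The vector field.* We must move $\mathbf e$ in the direction $u$ without moving the innovations in $S$. Let $U$ be the $n\times n$ lower shift matrix and let $T=\sum_ka(k)U^k$. A variation $(\dot a,\dot\epsilon)$ changes $\mathbf e$ at the rate $X\dot a+T\dot\epsilon$. Moreover $T^{-1}=\sum_kb(k)U^k$, with $\sum_{k\ge1}|b(k)|=O(m^{1/2-s})=o(1)$. In particular $T^{-1}$ is bounded for both $|\cdot|$ and $\|\cdot\|_*$.

Suppose that $H\le1/2$, and put $M=(T^{-1}X)_S$. By (4), $\|M-X_S\|=o(\sqrt m)$. Thus the eigenvalues of $MM^T$ lie between $cm$ and $Cm$. Define
$$g=(T^{-1}u)_S,\qquad v=(MM^T)^{-1}g,\qquad\dot a=M^Tv,\qquad\dot\epsilon=T^{-1}(u-X\dot a),$$
with $\dot a=0$ if $S$ is empty. Then $X\dot a+T\dot\epsilon=u$ and $\dot\epsilon_S=g-M\dot a=0$, as required. Since $|g|\le C\sqrt m$,
$$|v|\le Cm^{-1/2},\qquad|\dot a|\le C,\qquad\|\dot\epsilon\|_*\le C\sqrt m.\tag{8}$$

Take $\zeta=\min\{1,(2-4H)_+\}$ and $V=\zeta\,(\dot a,\dot\epsilon_{S^c})$, with $V=0$ where $H\ge1/2$. This field is Lipschitz on the support of $Y$.

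*The score terms.* By (8), the filter coordinates contribute $\lesssim m^{2s+1}$ to $E\sum_i\chi_i^2V_i^2$. Arrange the regular times in decreasing order of $\chi_t^2$, and cut them into blocks of size $N$. The maximum on each block after the first is at most the mean on the preceding block. Therefore
$$\sum_{t\notin S}\chi_t^2\dot\epsilon_t^2\le\|\dot\epsilon\|_*^2\Big(\max_{t\notin S}\chi_t^2+\frac1N\sum_{t\notin S}\chi_t^2\Big).$$
By (7) and (8), the innovations contribute at most
$$Cm\big(\ell^6\tau^{-2}+n\tau^{\alpha-2}/N\big)\lesssim m\delta^{-2}=m^{2s+1}.$$

*The derivative terms.* Differentiate $M\dot a=g$ and $\dot a=M^Tv$ in any coordinate. The first identity controls the component of $\partial\dot a$ in the row space of $M$. The second controls its component in the kernel. We obtain
$$|\partial\dot a|\le Cm^{-1/2}\big(|\partial g|+|(\partial M)\dot a|\big)+|(\partial M)^Tv|.\tag{9}$$

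For the coordinate $a(k)$ we have $\partial T^{-1}=-U^kT^{-2}$. Hence $|\partial g|+\|\partial M\|\le C\sqrt m$, and (9) gives $|\partial\dot a|\le C$. Also $T\partial\dot\epsilon=-U^k\dot\epsilon-X\partial\dot a$, so $|\partial\dot\epsilon|^2\lesssim n$ by (3), (4) and (8).

For the coordinate $\epsilon(j)$ we have $\partial_jg=0$, and $\partial_jX$ has entries $1\{t-k=j\}$. The $t$th entry of $T^{-1}(\partial_jX)\dot a$ is $(b*\dot a)(t-j)$. Consequently
$$\sum_j|(\partial_jM)\dot a|^2\le CN,\qquad\sum_j|T^{-1}(\partial_jX)\dot a|^2\le Cn.$$
Extend $v$ by zero outside $S$, and put $v'=(T^{-1})^Tv$. The $k$th entry of $(\partial_jM)^Tv$ is $v'_{j+k}$, read as zero if $j+k>n$. Thus $\sum_j|(\partial_jM)^Tv|^2\le m|v'|^2\le C$, and (9) gives $\sum_j|\partial_j\dot a|^2\le C$. Finally, $\partial_j\dot\epsilon=-T^{-1}\{(\partial_jX)\dot a+X\partial_j\dot a\}$, so $\sum_j|\partial_j\dot\epsilon|^2\lesssim n$.

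In the Frobenius norm, the four blocks of the Jacobian therefore satisfy
$$\|\partial_a\dot a\|_F^2\lesssim m,\qquad\|\partial_a\dot\epsilon\|_F^2\lesssim mn,\qquad\|\partial_\epsilon\dot a\|_F^2\lesssim1,\qquad\|\partial_\epsilon\dot\epsilon\|_F^2\lesssim n.$$
In $\sum_{i,j}|\partial_iV_j\,\partial_jV_i|$ the two off-diagonal blocks are paired with each other. Almost everywhere on $\{H\le1/4\}$, this sum is thus
$$\lesssim m+\sqrt{mn}+n\le3m^{2s+1}.$$
On $\{H>1/4\}$ it is bounded by a power of $n$, since the Lipschitz constant of $\zeta$ is. That event has unconditional probability $O(n^{-D})$ for every $D$.

Now average the bound of Lemma 3 over the conditioning variables, using Jensen's inequality and the convexity of total variation. This proves the lemma. ∎

**Lemma 5.** *Fix $(\lambda,\theta)\in\Theta$, $s\ge1/2$ and $\varepsilon>0$. Let $\lambda'\ne\lambda$ satisfy $n|\lambda'-\lambda|\to0$, and put $u(t)=\mu_t(\lambda',\theta)-\mu_t(\lambda,\theta)$. There is a filter supported on $\{0\}\cup(n,4n]$, with $a(0)=1$ and $|a(k)|\le\varepsilon k^{-s-1/2}$ for $k\ge1$, such that*
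$$\mathrm{TV}(\mathbf e,\mathbf e+u)\le C\varepsilon^{-1}n^{1+s}|\lambda'-\lambda|+o(1).$$

*Proof.* For $n<k\le4n$ put $a(k)=\gamma u(k)$, where $\gamma=c\varepsilon n^{-s-3/2}/|\lambda'-\lambda|$. Since $|u(k)|\le Cn|\lambda'-\lambda|$, the bound on $a(k)$ holds for small $c$.

Split the innovations with $\tau=1$, and let $J$ be the set of $j\in[n,3n]$ for which $\epsilon(-j)$ is regular. We seek real numbers $c_j$ such that, for $0<|k|\le p$,
$$\sum_{j\in J}c_je^{ik\lambda j}=1,\qquad\sum_{j\in J}c_j\,\frac{e^{ik\lambda'j}-e^{ik\lambda j}}{ikn(\lambda'-\lambda)}=0.$$
The quotient equals $(j/n)e^{ik\lambda j}+o(1)$, uniformly in $j$. By the law of large numbers, $n^{-1}$ times the Gram matrix of these $4p$ constraints converges in probability. Its limit is block diagonal, and each block is $1-\pi_1$ times the Gram matrix of $1$ and $x$ in $L^2[1,3]$.

With probability tending to one there is therefore a solution with $\sum_jc_j^2\le C/n$. The system is invariant under conjugation, so the real part is also a solution.

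For this solution $\sum_jc_ju(t+j)=u(t)$ for every $t$. For $1\le t\le n$ and $j\in J$, the coefficient of $\epsilon(-j)$ in $e(t)$ is $\gamma u(t+j)$. Hence the constant vector field $V_j=c_j/\gamma$ moves $\mathbf e$ in the direction $u$. Condition on $J$ and on all other innovations. Lemma 3, with $\zeta=1$, bounds the distance by $C/(\gamma\sqrt n)$. ∎

**Proof of Theorem 3.1(b).** Suppose that the laws of the data at $\lambda$ and $\lambda'$, possibly mixed over filters, are at total variation distance $d$. Then any estimator has error at least $|\lambda'-\lambda|/2$, with probability at least $(1-d)/2$, under one of them.

Fix $\theta$, and take $\lambda=\lambda_1$ and $\lambda'=\lambda+3r_n\ell^{-K}$. The signals differ by at most $Cnr_n\ell^{-K}$ at each time. Now $nr_n\asymp\max\{m^{-s-1/2},n^{-s}\}$. If the first term is the larger, Lemma 4 gives $d\to0$ for large $K$. Otherwise Lemma 5, with $\varepsilon=\varepsilon_0$, gives $d\to0$. ∎

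**Proof of Theorem 3.3.** Use Lemma 5 with $s=1/2$ and $\varepsilon=L/2$, so that $\sum_{k\ge1}|a(k)|\le\varepsilon\log4\le L$. If $\lambda'-\lambda=3cn^{-3/2}$ and $c$ is small, then $d\le1/2$ for large $n$. ∎

### A.3. Upper bounds

Let $\mathcal F_t$ be generated by the innovations up to time $t$. Put $\xi(t)=\epsilon(t)-x_-\ge0$ and
$$\mathbf x_t=\big(e(t-1),\dots,e(t-m),w_t(\omega)^T\big)^T.$$

**Lemma 6.** *W.o.p., the following holds for all grid points $\omega$ and all $\delta_1>0$. If $\xi(t)+\mathbf x_t^Tv\ge-\delta_1$ on $I_1$ and $\sum_{t\in I_1}\mathbf x_t^Tv\le n\delta_1$, then*
$$|v|\le12\ell^7\big\{\delta_1+(\ell^{24}m/n)^{1/\alpha}\big\}.$$
*The same is true with $\mathbf x_t$, $I_1$ and $m$ replaced by $w_t(\omega)$, $I_2$ and $1$.*

*Proof.* By a union bound we may fix $\omega$. For a unit vector $u$, let $Q=(\mathbf x_t^Tu)_{t\in I_1}$. We first show that w.o.p., for all such $u$,
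$$\|Q\|_*^2\le Cm,\qquad|Q|^2\ge cn.\tag{10}$$

Write $u=(u',u'')$ with $u'\in\mathbb R^m$. The random part of $Q$ is the restriction to $I_1$ of $\sum_la(l)X^{(l)}u'$, where $X^{(l)}=(\epsilon(t-l-k))_{t,k}$. For any fixed $D$, (4) holds w.o.p. for all $X^{(l)}$ with $l\le n^D$. For large $D$ the other terms have total norm $o(1)$, because $\|X^{(l)}\|\le Cn$. The entries of $w_t$ are bounded, so the first inequality in (10) follows.

The terms with $l>m$ have Euclidean norm at most $C\ell^3m^{1/2-s}\sqrt n+o(1)=o(\sqrt n)$. The terms with $l\le m$ form a convolution of the innovations with $u'*(a1_{[0,m]})$. This vector has at most $2m$ entries. Its norm is at least $c|u'|$, since $|\sum_ka(k)e^{ikx}|\ge1/\sum_k|b(k)|$ for all real $x$ and the tail of $a$ is small. By Lemma 1, the convolution has squared norm at least $cn|u'|^2$ on $I_1$.

The matrix $n^{-1}\sum_{I_1}w_tw_t^T$ converges, uniformly in $\omega$, to a positive definite matrix. By Hoeffding's inequality, $|\sum_{I_1}w_te(t-k)|\le\ell\sqrt n$ for all $k\le m$ w.o.p. The cross term in $|Q|^2$ is therefore $O(\ell\sqrt{mn})=o(n)$. This proves (10).

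Remove the $N\lfloor c'n/m\rfloor$ entries of $Q$ of largest modulus, with $c'$ small. By (10), the remaining entries have sum of squares at least $cn/2$. Each has modulus at most $\|Q\|_*/\sqrt N\le C\ell^3$. With $\Lambda=\ell^7$, and using (3), we conclude that
$$\sum_t|Q_t|\ge n/\Lambda,\qquad|Q|^2\le\Lambda n.\tag{11}$$

Suppose now that $v$ satisfies the hypotheses but not the conclusion, and take $u=v/|v|$. Then $\sum_tQ_t\le n/(2\Lambda)$, so the negative parts of the $Q_t$ add up to at least $n/(4\Lambda)$. By (11) and the Cauchy-Schwarz inequality, $Q_t\le-1/(8\Lambda)$ for at least $n/(64\Lambda^3)$ values of $t$.

Let $\bar u$ be the point nearest to $u$ in a fixed $n^{-2}$-net of the sphere. The set
$$J(\bar u)=\{t\in I_1:\mathbf x_t^T\bar u\le-1/(10\Lambda)\}$$
contains all these times. On this set $Q_t\le-1/(12\Lambda)$, and hence
$$\xi(t)\ge|v|/(12\Lambda)-\delta_1>(\ell^{24}m/n)^{1/\alpha}.$$

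For fixed $\bar u$, the event $\{t\in J(\bar u)\}$ belongs to $\mathcal F_{t-1}$. Also $P(\xi(t)\le x)\ge cx^\alpha$ for small $x$. The probability that $J(\bar u)$ is this large and the last display holds throughout it is thus at most
$$(1-c\ell^{24}m/n)^{n/(64\Lambda^3)}\le e^{-c'\ell^3m}.$$
The net has $e^{O(m\ell)}$ points, so a union bound finishes the proof.

In the second version, (11) follows directly from the boundedness of $w_t$ and its Gram matrix, and the net has polynomial size. The rest is unchanged. ∎

**Proof of Theorem 3.1(a).** By Lemma 2, $\kappa=n(\lambda-\tilde\lambda)$ satisfies $|\kappa|\le n^{-1/4}$ w.o.p.

*The linear program.* The filter $(1,\beta_1,\dots,\beta_m)$ turns the signal into another signal of the form (1), with the same $\lambda$ and with amplitudes $O(n^2)$. Expanding $e^{ij\kappa t/n}$ shows that it equals $\gamma_\beta^Tw_t(\tilde\lambda)+O(n^{2-q/4})$ for some $\gamma_\beta$. This error is $O(n^{-s})$.

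Also, $e(t)+\sum_{k=1}^mb(k)e(t-k)=\epsilon(t)-\sum_{k>m}b(k)e(t-k)$. By Hoeffding's inequality the last sum has modulus at most $\ell\delta$ w.o.p. Hence, with $\omega=\tilde\lambda$, for all admissible $(\beta,\gamma)$ and all $m<t\le n$,
$$r_t(\beta,\gamma)=\xi(t)+\mathbf x_t^Tv+R_t,\qquad|R_t|\le2\ell\delta.$$
The first $m$ entries of $v$ are $\beta_k-b(k)$. The others are those of $\gamma+\gamma_\beta$, with $x_-$ added to the intercept.

The choice for which $\mathbf x_t^Tv\equiv2\ell\delta$ is feasible. Comparing objective values shows that the minimizer $\hat v$ satisfies the hypotheses of Lemma 6 with $\delta_1=6\ell\delta$. By (2), $|\hat v|\le C\ell^{7+24/\alpha}\delta$ w.o.p.

For $t\in I_2$, put $\eta_t=\hat r_t-\xi(t)$. It is $\mathcal F_{t-1}$-measurable, because $a(0)=1$. In $\mathbf x_t^T\hat v$, split each $e(t-k)$ into the terms $a(l)\epsilon(t-k-l)$ with $l\le m$ and those with $l>m$. The former are independent of $\hat v$, and contribute at most $\ell|\hat v|$ w.o.p. The latter contribute at most $\sqrt m\,\ell\delta|\hat v|=o(|\hat v|)$ w.o.p. Therefore
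$$\max_{t\in I_2}|\eta_t|\le\Delta\quad\text{w.o.p.}\tag{12}$$

*Recovery of the innovations.* The functions $\psi_\nu$ are continuous and vanish on $[2,\infty)$. By the beta integral,
$$\int_0^\infty\psi_\nu(x+u)u^{\alpha-1}\,du=\int_0^\infty\Psi_\nu''(x+u)\,u\,du=\Psi_\nu(x).$$
Near zero, $\xi(t)$ has density $u^{\alpha-1}(c_0+O(u))$ with $c_0>0$. On $\{|\eta_t|\le\Delta\}$ we thus have
$$E[\psi_\nu(\hat r_t/\Delta)\mid\mathcal F_{t-1}]=\Delta^\alpha\{c_0(\eta_t/\Delta)^\nu+O(\Delta)\},\qquad E[\psi_\nu(\hat r_t/\Delta)^2\mid\mathcal F_{t-1}]\le C\Delta^\alpha.$$

Let $Z_{\nu t}$ be $\psi_\nu(\hat r_t/\Delta)$ minus its conditional mean when $|\eta_t|\le\Delta$, and zero otherwise. These are martingale differences with variance at most $C\Delta^\alpha$. For large $n$ we have $n\Delta^\alpha\ge m$, and $\Delta\le m^{-1/2}$ because $s>1/2$. It follows that $\hat c=c_0+O_p(m^{-1/2})$. On the event (12),
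$$\hat\xi(t)-\xi(t)=\eta_t(1-c_0/\hat c)+\hat c^{-1}\{O(\Delta^2)-\Delta^{1-\alpha}Z_{1t}\}.$$

From here on all brackets are taken at $\tilde\lambda$, which depends only on the first half of the data. A bounded predictable weighting of the terms $\Delta^{1-\alpha}Z_{1t}$ has average $O_p(\Delta(n\Delta^\alpha)^{-1/2})$. The bracket of the constant $x_-$ is $O(n^{-D})$. Hence, for all $l$ and all $\nu<q$,
$$\langle\hat\xi,\varphi_l^{(\nu)}\rangle=\langle\epsilon,\varphi_l^{(\nu)}\rangle+O_p(\Delta m^{-1/2}).\tag{13}$$
This error is $o_p(n^{-1/2})$, because $\alpha<2$.

*The windows.* Condition on the first half of the data. By the central limit theorem, the array $\sqrt n\langle\epsilon,\varphi_l^{(\nu)}\rangle$ converges to a circular complex normal array, uniformly in $\tilde\lambda\in[\lambda_1,\lambda_2]$. Its covariance is $\sigma^2$ times the Gram matrix of the functions $\varphi_l^{(\nu)}$. These functions are linearly independent: different $l$ give disjoint supports, and for fixed $l$ one takes Fourier transforms. The limit therefore has a density.

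The two moment conditions in Step 4 are linearly independent. So the determinant of that system, with its last $q$ rows multiplied by $\sqrt n$, is a nonzero polynomial in the entries of those rows. By (13), the matrix converges in law to an almost surely invertible matrix. Consequently $W_0$ and $W_1$ exist with probability tending to one, and their coefficients are $O_p(1)$.

*Cancellation of the noise.* For each $l$,
$$\langle e,\varphi_l\rangle=\sum_{k\ge0}a(k)e^{-i\tilde\lambda k}\langle\epsilon,\varphi_l(\cdot+k/n)\rangle.$$
For $k\le n$, replace $\varphi_l(\cdot+k/n)$ by its Taylor polynomial of degree $q-1$ in $k/n$. Drop the terms with $k>n$. For a fixed value of $\tilde\lambda$, the error is a linear form in the innovations whose coefficients have norm at most
$$Cn^{-1/2}\sum_{k\ge1}|a(k)|\min\{1,(k/n)^q\}\le Cn^{-s}.$$
By Hoeffding's inequality over the grid, the error is at most $\ell n^{-s}$ w.o.p.

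Put $\rho=\Delta m^{-1/2}+\ell n^{-s}$. Using (5) and (13), we find
$$\langle y,\varphi_l\rangle=z\check\varphi_l(\kappa)+\sum_{\nu<q}g_\nu\langle\hat\xi,\varphi_l^{(\nu)}\rangle+O_p(\rho),\qquad g_\nu=\sum_{k\le n}a(k)e^{-i\tilde\lambda k}\frac{(k/n)^\nu}{\nu!}.$$
The $g_\nu$ are bounded and do not depend on $l$. The constraints in Step 4 remove them, and leave
$$\langle y,W_k\rangle=z\check W_k(\kappa)+O_p(\rho),\qquad k=0,1.$$

*The Newton-Raphson steps.* It follows that $G(\kappa)=O_p(\rho)$ and $G'(0)=i\langle y,W_0\rangle=iz+o_p(1)$. Moreover $G''=O_p(1)$ uniformly on the complex unit disc, and $|z|$ is bounded away from zero. Taylor's formula gives, inductively,
$$\kappa_{k+1}-\kappa=O_p\big(\rho+|\kappa_k-\kappa|^2\big).$$
Since $|\kappa_0-\kappa|\le n^{-1/4}$ and $2^q\ge4s$, we obtain $\kappa_q-\kappa=O_p(\rho)$. Thus $\hat\lambda-\lambda=O_p(\rho/n)=O_p(r_n\ell^{9+24/\alpha})$, which proves (a). ∎

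**Proof of Theorem 3.2.** Lemma 5 uses a single filter, so the lower bound $n^{-1-s}$ remains valid when the filter is known.

For the other lower bound take $e(t)=\epsilon(t)$, and split with $\tau=(n\ell)^{-1/\alpha}$. By (7), all $n$ innovations are regular with probability tending to one. Lemma 3 with a constant field gives $\mathrm{TV}(\mathbf e,\mathbf e+u)\le C\tau^{-1}\max_t|u_t|+o(1)$. The argument for Theorem 3.1(b) now yields $n^{-1-1/\alpha}$ up to logarithms.

For the upper bound, solve the linear program of Step 2 on $I_2$, over $\gamma$ alone, with the residuals
$$\sum_{0\le k\le n/2}b(k)y(t-k)+\gamma^Tw_t(\tilde\lambda).$$
W.o.p. these equal $\epsilon(t)+\mu_t(\lambda,\theta^*)+\gamma^Tw_t(\tilde\lambda)+O(\ell n^{-s})$, where $\theta^*$ denotes the filtered amplitudes. The truncated transfer function of $b$ is bounded above and away from zero in modulus. So $\theta^*$ lies in a fixed compact set $\Theta_0^*$ on which the first harmonic does not vanish.

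The comparison of objective values used above, and the second version of Lemma 6, give w.o.p.
$$\max_{t\in I_2}\big|\hat\gamma^Tw_t(\tilde\lambda)+x_-+\mu_t(\lambda,\theta^*)\big|\lesssim n^{-s}+n^{-1/\alpha}.$$
Fit $x+\mu_t(\lambda',\theta')$ to $-\hat\gamma^Tw_t(\tilde\lambda)$ on $I_2$ by least squares, over $|x|\le n$, $\lambda'\in[\lambda_1,\lambda_2]$ and $\theta'\in\Theta_0^*$. By Lemma 2(a), applied with $\Theta_0^*$, the fitted frequency has error $\lesssim n^{-1}(n^{-s}+n^{-1/\alpha})$ w.o.p. ∎
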